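# Certified Boosts for Multi-Slot Auto-Bidding Need a Logarithmic Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms use additive boosts to steer auctions toward allocations that balance advertiser value and ad quality. For single-slot auctions, Yan et al. showed that a constant boost cap certifies a constant fraction of the optimal quality-aware liquid welfare, for all budget-feasible bids of at most $\kappa$ times value. They left multiple slots open. We show that their conclusion fails for position auctions with $K$ slots. Suppose boosts are fixed before the bids and capped at $\alpha$ times the largest sum of value and quality. For fixed $\alpha$ and $\kappa$, the best worst-case guarantee is $(2+o(1))\,\alpha\ln\ln K/\ln K$ as $K\to\infty$. A cap of order $\ln K$ is necessary and sufficient for a constant guarantee, whereas earlier multi-slot boosts for budgeted bidders grow linearly in $K$. We also determine the price of robustness. If the platform sees bids that may then rise by a factor $\lambda$, the least cap that guarantees efficiency $1-\varepsilon$ is $\Theta(\kappa+\kappa(1-1/\lambda)\varepsilon^{-1}\ln K)$, for $\varepsilon\le2^{-9}$ and $K\ge\varepsilon^{-2}$. The results hold under VCG, GSP and pay-your-bid payments. They concern all feasible bids, rather than equilibrium bids.

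## 1 Introduction

Automated bidders spend a budget across many auctions, and the resulting allocation can be far from efficient. A platform can intervene by adding a boost to an advertiser's ranking score and deducting it from her payment. Boosts cost revenue, so it is natural to cap them.

Yan et al. [1] study capped boosts when welfare also includes publisher-assessed quality. Their certificate lifts the welfare-optimal winner of a single slot above every rival. With a cap of $c+1$ times the largest sum of value and quality, it guarantees a $\frac{c+1}{c+1+\kappa}$ fraction of optimal welfare for all budget-feasible bids of at most $\kappa$ times value. The guarantee therefore survives bid shocks that arrive after the boosts are set.

With several slots, however, the platform must also protect the order of the winners, and all the margins between them must fit under one cap. The known multi-slot construction [2] stacks one margin per slot. Is a cap that grows with the number of slots necessary?

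We show that it is, and that the growth is logarithmic. Throughout, the platform knows values, qualities and budgets. Our contributions are:

- **A logarithmic certificate.** With $K$ slots, a closed-form boost recovers the constant of [1] up to a factor $1-\varepsilon$, using a cap of $2(c+1)\ln(1+\varepsilon K)/\varepsilon$ (Theorem 1).
- **The sharp limit of a smaller cap.** For fixed $\alpha$ and $\kappa$, the best guarantee of any boosts with cap $\alpha$ that are set before the bids is $(2+o(1))\,\alpha\ln\ln K/\ln K$ (Theorem 2). The impossibility needs only identical advertisers, no quality and no overbidding. In its main case, the matching design boosts only a vanishing fraction of the optimal winners.
- **The price of robustness.** For $\varepsilon\le 2^{-9}$ and $K\ge\varepsilon^{-2}$, we find the least cap for efficiency $1-\varepsilon$ under $\lambda$-fold bid increases, up to an absolute constant (Theorem 3). It does not grow with $K$ when bids are trusted. It grows like $\ln K$ for every fixed $\lambda>1$.

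### 1.1 Related work

**Boosted auctions.** Besides [1], the closest work is that of Deng et al. [2]. For position auctions with budgets, return-on-spend constraints and undominated uniform bids, they obtain $\frac{c+1}{c+2}$ of a benchmark's liquid welfare. Each benchmark winner must lead all later ones by $c$ times her value, so the top boost is $cK$ when values equal one. Their lower-bound example concerns value-proportional boosts in single-slot auctions. Without budgets, value-proportional boosts suffice for any number of slots [2, 3]. We know of no earlier lower bound on how the boosts must grow with the number of slots.

**Liquid welfare.** The objective is due to Dobzinski and Paes Leme [4]. Voudouris [5] and Kroll et al. [6] study the liquid welfare of standard position auctions with budgets.

**Techniques.** We take from [2] the decomposition of a position auction into layers, and the charging of displaced winners to payments. The treatment of quality and of the bid cap follows [1]. Protecting prefixes only up to a constant ratio resembles the geometric sparsification used for ordered objectives [7].

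Section 2 gives the model. Section 3 states the guarantees and their limit. Section 4 treats bounded shocks. The appendices prove Theorem 2.

## 2 Multi-Slot Model

### 2.1 Slots, quality and welfare

There are $m$ auctions with $K$ slots each, and $n\ge K$ advertisers. The slots of auction $j$ have weights $\gamma_{1,j}\ge\dots\ge\gamma_{K,j}\ge0$. Advertiser $i$ has a budget $B_i\in(0,\infty]$, and a value $v_{i,j}\ge0$ and quality $q_{i,j}\ge0$ per unit of weight. We normalize so that $v_{i,j}+q_{i,j}\le1$.

An advertiser receives at most one slot per auction, and $x_{i,j}$ denotes its weight. With $V_i(x)=\sum_jv_{i,j}x_{i,j}$,
$$
\mathrm{Wel}(x)=\sum_i\min\{B_i,V_i(x)\}+\mathrm{Wel}_q(x),\qquad \mathrm{Wel}_q(x)=\sum_{i,j}q_{i,j}x_{i,j}.
$$
The *benchmark* $O$ is a welfare-maximizing allocation that fills every slot. The *efficiency* of $x$ is $\mathrm{Wel}(x)/\mathrm{Wel}(O)$.

### 2.2 Allocation, payments and admissible bids

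The platform chooses boosts $z_{i,j}\in[0,\alpha]$. Slots are assigned in decreasing order of the score $s_{i,j}=b_{i,j}+q_{i,j}+z_{i,j}$. Ties go to the larger boost, and then follow an order fixed before the bids.

For a height $h>0$, the *layer* $(j,h)$ has winners $W_j(h)=\{i:x_{i,j}\ge h\}$. Its *cutoff* $s^*_j(h)$ is the highest score outside $W_j(h)$, or zero if there is none. The VCG payment is
$$
p_{i,j}=\int_0^{x_{i,j}}\pi_{i,j}(h)\,dh,\qquad \pi_{i,j}(h)=\big[s^*_j(h)-q_{i,j}-z_{i,j}\big]^+\le b_{i,j}.
$$
For a single slot of weight one, this is the rule of [1]. We allow any payment rule between VCG and the pay-your-bid payment $b_{i,j}x_{i,j}$. This includes the generalized second-price (GSP) rule.

Fix $\kappa\ge1$. As in [1], bids are *admissible* for $z$ if
$$
0\le b_{i,j}\le\kappa v_{i,j}\quad\text{and}\quad\sum_jp_{i,j}\le B_i\qquad\text{for all } i,j.
$$
Higher payments only shrink the admissible set. We therefore prove guarantees under VCG and impossibility results under pay-your-bid. The best guarantee with cap $\alpha$ is
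$$
\rho^*(K,\alpha,\kappa)=\inf_{\text{instances}}\ \sup_{0\le z\le\alpha}\ \inf_{b\text{ admissible}}\ \frac{\mathrm{Wel}(x)}{\mathrm{Wel}(O)}.
$$
The margin $(c+1)(v+q)$ satisfies the certificate of [1] at every bid profile. Their Theorem 1 thus gives $\rho^*(1,c+1,\kappa)\ge\frac{c+1}{c+1+\kappa}$ for $c\ge0$.

## 3 Welfare Guarantees under a Boost Cap

Lifting all benchmark winners by the same amount is not enough.

**Example 1 (Order matters).** One auction has weights $\gamma_k=1/k$. There are $K$ advertisers with value one, no quality and budgets $1,\frac12,\dots,\frac1K$. Then $\mathrm{Wel}(O)\ge\ln K$. If all receive the same boost, arbitrarily small bids can reverse their order. Welfare falls to $\sum_k\min\{\frac1k,\frac1{K+1-k}\}\le2$.

A *placement* $e$ is a slot together with the advertiser $i$ who occupies it in $O$. If the slot is in auction $j$, write $g_e$ for its weight and set
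$$
\hat v_e=v_{i,j}\min\{1,B_i/V_i(O)\},
$$
with $\hat v_e=v_{i,j}$ when $V_i(O)=0$. The placements of advertiser $i$ satisfy $\sum_e g_e\hat v_e\le B_i$.

We give each placement a *credit* $u_e\in[0,\hat v_e+q_{i,j}]$. *Full credits* take the upper value and satisfy $\sum_eg_eu_e=\mathrm{Wel}(O)$.

In layer $(j,h)$, a placement with $g_e\ge h$ is *kept* if its advertiser is a winner. A winner who has no placement of weight at least $h$ in auction $j$ is an *intruder*. There are as many intruders as placements that are not kept. The *charge* of a winner is $\chi_{i,j}(h)=\pi_{i,j}(h)+q_{i,j}$. A *total* is summed over auctions and winners and integrated over $h$.

**Lemma 1 (Charges).** *For admissible bids:*

1. *If $i\in W_j(h)$ and $o\notin W_j(h)$, then $\chi_{i,j}(h)\ge s_{o,j}-z_{i,j}$.*
2. *The total charge is at most $\kappa\,\mathrm{Wel}(x)$.*
3. *The total of $\min\{\chi_{i,j}(h),\,v_{i,j}+q_{i,j}\}$ is at most $\mathrm{Wel}(x)$.*
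4. *The total kept credit is at most $\mathrm{Wel}(x)$.*

*Proof.* Part 1 holds because $\chi_{i,j}(h)\ge s_j^*(h)-z_{i,j}$. For part 2, advertiser $i$ pays at most $\min\{B_i,\kappa V_i(x)\}\le\kappa\min\{B_i,V_i(x)\}$, and the quality terms total $\mathrm{Wel}_q(x)$.

In part 3 the integrand equals $\min\{\pi_{i,j}(h),v_{i,j}\}+q_{i,j}$. For each advertiser, the first term totals at most $B_i$ and at most $V_i(x)$. The same two bounds apply to her kept $\hat v_e$, which gives part 4. ∎

The following boost separates two winners by a large margin only when a substantial share of the credit lies between them.

**Definition 1 (Logarithmic boost).** Fix $\theta,w>0$ and $\varepsilon\in(0,1)$. In each auction, let $U_k$ be the sum of the credits of the first $k$ placements. The advertiser of placement $k$ receives
$$
y_k=\frac{2w}{\varepsilon}\ln\frac{w+\varepsilon\theta U_K}{w+\varepsilon\theta U_{k-1}},
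$$
and all other advertisers receive zero.

**Lemma 2 (Margin).** *Let $k\le l$ and $U_{k-1}\le(1-\varepsilon)U_l$. Then $y_k$ exceeds the boost of every advertiser outside the first $l$ placements by at least $\min\{w,\theta(U_l-U_{k-1})\}$.*

*Proof.* Such an advertiser has boost at most $y_{l+1}$, where $y_{K+1}=0$. Put $D=\theta(U_l-U_{k-1})$, so $D\ge\varepsilon\theta U_l$. Since $\ln t\ge1-1/t$,
$$
y_k-y_{l+1}\ge\frac{2wD}{w+\varepsilon\theta U_l}\ge\frac{2wD}{w+D}\ge\min\{w,D\}.\qquad∎
$$

**Theorem 1 (Logarithmic certificate).** *Suppose that all credits are at most $\bar u>0$, and that at most $r$ per auction are nonzero. The logarithmic boost with $w=\theta\bar u$ is at most $2\theta\bar u\ln(1+\varepsilon r)/\varepsilon$. For all admissible bids it satisfies*
$$
\mathrm{Wel}(x)\ge(1-\varepsilon)\frac{\theta}{\theta+\kappa}\sum_eg_eu_e.
$$
*In particular, a cap of $2(c+1)\ln(1+\varepsilon K)/\varepsilon$ guarantees efficiency $(1-\varepsilon)\frac{c+1}{c+1+\kappa}$.*

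*Proof.* The bound on the boosts follows from $U_K\le r\bar u$.

Consider a layer with $l$ winners, and let $k\le l$ be the first placement that is not kept. If there is none, or if $U_{k-1}>(1-\varepsilon)U_l$, the kept credit is at least $(1-\varepsilon)U_l$. Otherwise Lemmas 1(1) and 2 show that every intruder $i$ has
$$
\chi_{i,j}(h)\ge\theta\max_{k\le k'\le l}u_{k'}.\tag{1}
$$
The intruders' charges then sum to at least $\theta$ times the credit that is not kept.

In every layer, the kept credit plus $1/\theta$ times the sum of charges is therefore at least $(1-\varepsilon)U_l$. Integrate over $h$, sum over auctions, and apply Lemma 1(2) and 1(4). This gives $(1+\kappa/\theta)\mathrm{Wel}(x)\ge(1-\varepsilon)\sum_eg_eu_e$. For the last claim, take full credits, $\bar u=1$, $r=K$ and $\theta=c+1$. ∎

**Remark 1 (Return-on-spend bidders).** The bid cap enters this proof only through Lemma 1(2). That bound holds with $\kappa=1$ whenever each advertiser spends at most $\min\{B_i,V_i(x)\}$. In the model of [2], Theorem 1 therefore gives $(1-\varepsilon)\frac{c+1}{c+2}$ with logarithmic rather than linear boosts. The proof also never uses the optimality of $O$, so any reference allocation can replace it.

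Our main result determines what can be achieved with less than a logarithmic cap.

**Theorem 2 (Sharp limit of capped boosts).** *Fix $\kappa\ge1$ and $\alpha_0>0$. Let $K\to\infty$ with $\alpha\ge\alpha_0$ and $\beta=\alpha/\ln K\to0$. Then*
$$
\rho^*(K,\alpha,\kappa)=(2+o(1))\,\beta\ln(1/\beta).
$$
*In particular, for fixed $\alpha$ the optimal guarantee is $(2+o(1))\,\alpha\ln\ln K/\ln K$.*

Appendix A proves the impossibility and Appendix B gives the matching boost.

To see where the constant comes from, take harmonic weights. Each factor $e$ in rank carries the same total weight, and the cap affords an average margin of $\beta$ across it. A random $\beta$ fraction of the advertisers can capture almost all the weight by jumping a factor $\beta^{-2}$ in rank. One factor $1/\beta$ makes up for their small number. The other pushes everyone else down to a $\beta$ share of the weight. The jump costs $2\beta\ln(1/\beta)$ per unit of weight, and the budgets that pay for it make up most of the remaining welfare.

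**Corollary 1 (Least cap).** *For fixed $\kappa\ge1$ and $\rho\in(0,1)$, the least cap with $\rho^*\ge\rho$ is $\Theta(\ln K)$ as $K\to\infty$.*

*Proof.* Theorem 1 with suitable constants $\varepsilon$ and $c$ gives sufficiency. If a cap $\alpha=o(\ln K)$ sufficed along a subsequence, so would $\max\{\alpha,1\}$, contradicting Theorem 2. ∎

## 4 The Price of Robustness

Theorem 2 allows arbitrary admissible bids. We now let the platform see *nominal* bids $0\le\bar b\le\kappa v$ before it chooses $z$. The executed bids $b$ are admissible and satisfy $b/\lambda\le\bar b\le b$, where $\lambda\in[1,\infty]$. Any number of bids may rise. The case $\lambda=1$ means that bids are trusted.

Let $\alpha^*$ be the infimum of the caps for which every instance and nominal profile has a boost with efficiency at least $1-\varepsilon$ under all such $b$.

**Theorem 3 (Least cap under bid shocks).** *For all $\kappa\ge1$, $\lambda\in[1,\infty]$, $0<\varepsilon\le2^{-9}$ and $K\ge\varepsilon^{-2}$,*
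$$
\max\Big\{\frac\kappa2,\ \frac{\kappa(1-1/\lambda)\ln K}{2400\,\varepsilon}\Big\}\ \le\ \alpha^*\ \le\ 2\kappa+\frac{24\,\kappa(1-1/\lambda)\ln K}{\varepsilon}.
$$

### 4.1 Levelling the observed bids

*Proof of the upper bound.* Let $d=\max\{1-1/\lambda,K^{-2}\}$. Let $y$ be the logarithmic boost with full credits, $w=2\kappa d$, $\theta=2\kappa/\varepsilon$, and $\varepsilon/2$ in place of $\varepsilon$. Set
$$
z_{i,j}=(\kappa-\bar b_{i,j}-q_{i,j})+y_{i,j}.
$$
The first term lies in $[0,\kappa]$. Every executed score lies in $[\kappa+y_{i,j},\,\kappa+y_{i,j}+\kappa d]$.

Follow the proof of Theorem 1 up to (1). An intruder $i$ outranks the advertiser of placement $k$, so $y_k-y_{i,j}\le\kappa d<w$. Lemma 2 then forces $y_k-y_{i,j}\ge\theta(U_l-U_{k-1})$. By Lemma 1(1), her charge is at least $(\kappa+y_k)-(\kappa+y_{i,j})$. Thus (1) holds, and the efficiency is at least $\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon$.

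The largest boost is at most
$$
\kappa+\frac{8\kappa d}{\varepsilon}\ln\Big(1+\frac K{2d}\Big)\le\kappa+\frac{24\kappa d\ln K}{\varepsilon}.
$$
If $d=K^{-2}$, the last term is at most $\kappa$. ∎

### 4.2 Two bid profiles force the logarithm

*Proof of the lower bound.* All qualities are zero. For the first term, take one slot of positive weight and infinite budgets. One advertiser has value $1$ and bids $0$. Another has value $\frac12$ and bids $\kappa/2$. The rest have value zero. With a cap below $\kappa/2$ the first advertiser cannot win, so efficiency is at most $\frac12$.

For the second term, let $\lambda>1$ and take one auction with $\gamma_k=1/k$. There are $t=\lfloor K/2\rfloor$ *limited* advertisers, with value $1$ and budgets $\frac1{2k}$ for $k=1,\dots,t$. They always bid zero. The other $K-t$ advertisers are *rich*, with value $\frac12$ and infinite budgets. They all bid $\kappa/(2\lambda)$ in the nominal profile and $\kappa/2$ in the shocked profile. Both profiles are admissible for every boost. Put $\Delta=\frac\kappa2(1-1/\lambda)$.

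**The loss.** Placing the limited advertisers in the even slots is optimal, because $\min\{B,x\}-x/2=B/2-|x-B|/2$. Hence $\mathrm{Wel}(O)\le\frac34(1+\ln K)\le\ln K$. Let $x_k$ be the weight received by the $k$-th ranked limited advertiser. Matching in sorted order minimizes $\ell_1$ distance, so the same identity gives
$$
\mathrm{Wel}(O)-\mathrm{Wel}(x)\ge\frac12\sum_{k\le t}\Big|x_k-\frac1{2k}\Big|.\tag{2}
$$

The limited advertisers have the same relative order in both profiles. Write $z_{(k)}$ for the boost of the $k$-th. Let $\eta=64\varepsilon\le\frac18$. Call $k$ *accurate* if $|x_k-\frac1{2k}|\le\frac\eta{2k}$ in both profiles. In each profile, the number of rich advertisers above an accurate $k$ lies between $k\frac{1-\eta}{1+\eta}$ and $k\frac{1+\eta}{1-\eta}$.

**Few indices are accurate.** Suppose that $k$ and $k'\ge(1+6\eta)k$ are accurate. We have $(1+6\eta)(1-\eta)^2>(1+\eta)^2$. So some rich advertiser $i$ is above $k'$ in the nominal profile and below $k$ in the shocked profile. This gives $z_i+\frac\kappa{2\lambda}\ge z_{(k')}$ and $z_{(k)}\ge z_i+\frac\kappa2$. Hence $z_{(k)}-z_{(k')}\ge\Delta$.

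The accurate indices that are at least $1/\eta$ can therefore be covered greedily by at most $1+\alpha/\Delta$ intervals $[k,(1+6\eta)k)$. The reciprocals of the integers in each interval sum to at most $6\eta+1/k\le7\eta$. On the other hand,
$$
\sum_{1/\eta\le k\le t}\frac1k\ge\ln\frac{\eta K}{4}\ge\ln(16\sqrt K)\ge\frac{\ln K}2+1.
$$

By (2), each inaccurate index contributes at least $\eta/(4k)$ to the sum of the two losses. That sum is thus at least
$$
16\varepsilon\Big(\frac{\ln K}{2}-\frac{448\,\varepsilon\alpha}{\Delta}\Big).
$$
Efficiency $1-\varepsilon$ in both profiles bounds it by $2\varepsilon\ln K$. Hence $\alpha\ge\frac{3\Delta\ln K}{3584\,\varepsilon}$, which implies the claim. ∎

**Remark 2 (Randomization).** These bid profiles do not depend on $z$. The lower bound of Theorem 3 therefore also holds for the expected efficiency of secret random boosts. In Theorem 2, by contrast, the bids may depend on the realized boosts.

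## 5 Conclusion

The constant-cap certificate of [1] does not extend to many slots. Against all admissible bids, a fixed cap guarantees $(2+o(1))\alpha\ln\ln K/\ln K$ of optimal welfare, and a constant guarantee needs a logarithmic cap. The logarithm is a cost of bid uncertainty, since it disappears when bids are trusted.

Theorem 2 is asymptotic, and we make no claim that its constant is accurate for small $K$. Our lower bounds use advertisers who underbid, which [1] allows and [2] excludes for advertisers with unspent budget. Whether a growing cap is needed at equilibrium remains open.

## A Proof of Theorem 2: Impossibility

In both appendices, $\Lambda=\ln(1/\beta)$ and $K$ is sufficiently large. We have $\Lambda\to\infty$, and $\alpha\ge\alpha_0$ gives $\Lambda=O(\ln\ln K)$.

**The instance.** Set
$$
N=\lceil1/\beta\rceil,\qquad\eta=1/\ln N\le\tfrac12,\qquad k_0=4\ln^2N,\qquad X=2(K+k_0).
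$$
Every auction has weights $\gamma_k=1/(k+k_0)$, whose sum is $G=(1-o(1))\ln K$. There are $n>2NX$ advertisers. Each has value one and quality zero in every auction, and budget $B=mG/n$. Take $m$ to be a multiple of $n$, large enough that $\eta B\ge2N$.

Rotating the advertisers through the slots fills every budget exactly, so $\mathrm{Wel}(O)=mG$. Define
$$
C=\frac{\alpha\ln(2N^2)+\frac2N\big(1+\ln(NX)\big)}{1-\eta}=(2+o(1))\,\alpha\Lambda.
$$

We first attack a single auction, whatever its boosts are.

**Lemma 3 (One auction).** *Fix boosts in $[0,\alpha]$ and a set $A$ of more than $NX$ advertisers. There are numbers $b_i\in[0,1]$ and $\varphi_i\in[0,2N]$, for $i\in A$, with the following property.*

*Mark each member of $A$ independently with probability $1/N$. Let marked advertisers bid $b_i$ and all others bid zero. There is an event $E$ of probability at least $1-1/N$ on which $b_ix_i\le\varphi_i$ for every marked $i$, and*
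$$
\frac1N\sum_{i\in A}\varphi_i+\mathbb E\Big[\mathbf 1_E\sum_{i\in A\text{ unmarked}}x_i\Big]\le C.\tag{3}
$$

*Proof.* Number the members of $A$ in their ranking order at zero bids, so that $z_1\ge z_2\ge\cdots$. Put
$$
\sigma_i=\min\{z_{\lceil i/N^2\rceil}+1/N,\ z_i+1\},\qquad b_i=\sigma_i-z_i.
$$

Give each $i\in A$ a *high entry* with score $\sigma_i$ and mass $1/N$, and a *low entry* with score $z_i$ and mass $1-1/N$. The high entry is *present* if $i$ is marked, and the low entry is present otherwise. Sort all entries by the auction's ranking rule. The high entries appear in index order, and so do the low entries. Let $\mu_f$ be the mass of entry $f$, and let $r_f$ be the sum of the masses up to and including $f$.

**Concentration.** The number $S_f$ of present entries up to and including $f$ is a sum of independent indicators, one per advertiser. Its mean is $r_f$. Let $E$ be the event that $S_f+k_0\ge(1-\eta)r_f$ for all $f$.

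The Chernoff bound $\Pr[S_f\le r_f-a]\le e^{-a^2/(2r_f)}$ shows that this fails at $f$ with probability at most $e^{-\eta k_0}e^{-\eta^2r_f/2}$. The $k$-th entry has $r_f\ge k/N$. Summing over entries gives
$$
\Pr[\text{not }E]\le N^{-4}\cdot2N/\eta^2\le1/N.
$$

On $E$, a present entry receives weight at most $1/((1-\eta)r_f)$, and it receives no slot if $r_f>X$. If $f$ is the high entry of $i$, set $\varphi_i=b_i/((1-\eta)r_f)$ when $r_f\le X$, and $\varphi_i=0$ otherwise. The left side of (3) is then at most
$$
\frac1{1-\eta}\sum_{f:\,r_f\le X}\frac{\mu_f\,\mathrm{cost}(f)}{r_f},\tag{4}
$$
where the high entry of $i$ has cost $b_i$ and every low entry has cost one.

**Comparison with the boosts.** Let $\zeta(r)=z_{\lceil r\rceil}$ for $0<r\le|A|$, and $\zeta(r)=0$ for $r>|A|$. Define
$$
D(r)=\zeta\big(r/(2N)\big)-\zeta(Nr)\ge0.
$$
The function $\zeta$ is a nonnegative combination of indicators of intervals $(0,k]$, with coefficients summing to $z_1$. Hence
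$$
\int_0^\infty D(r)\,\frac{dr}r=z_1\ln(2N^2)\le\alpha\ln(2N^2).\tag{5}
$$

Fix $f$ with $r_f\le X$. Suppose that the prefix ending at $f$ contains $t$ high entries and $a$ low entries, so $r_f=t/N+a(1-1/N)$. Let $r\in(r_f-\mu_f,r_f]$. Note that $Nr<|A|$.

*Suppose $f$ is high.* It belongs to advertiser $t$. Since $t-1<Nr$, we have $z_t\ge\zeta(Nr)$. If $t/N\ge r/2$, the definition of $\sigma_t$ gives $\sigma_t\le\zeta(r/(2N))+1/N$. Otherwise $a\ge r/2$, and $\sigma_t\le z_a\le\zeta(r/(2N))$. In both cases $b_t\le D(r)+1/N$.

*Suppose $f$ is low and $r_f<aN$.* It belongs to advertiser $a$. Since $t<Nr$, advertiser $t+1$ exists and $z_{t+1}\ge\zeta(Nr)$. Her high entry comes after $f$, so $\sigma_{t+1}\le z_a$.

Since $t<aN^2$, the first term in the definition of $\sigma_{t+1}$ exceeds $z_a$. Therefore $z_{t+1}+1\le z_a$. Also $r/(2N)<a$, so $\zeta(r/(2N))\ge z_a$. Hence $D(r)\ge1$.

*Suppose $f$ is low and $r_f\ge aN$.* Then its term in the sum in (4) is at most $1/(aN)$, and $a\le X$.

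The intervals $(r_f-\mu_f,r_f]$ are disjoint, and $1/r_f\le1/r$ on each. So the costs bounded by $D$ contribute at most (5) to the sum. The extra $1/N$ for the $t$-th high entry contributes at most $1/(Nt)$, with $t\le NX$. These terms and the third case together contribute at most $\frac2N(1+\ln(NX))$. This proves (3). ∎

**Respecting the budgets.** It remains to coordinate the auctions so that few advertisers bid and none overspends. Fix any boosts. Give each advertiser $N$ *accounts*, to be used in order, and process the auctions one at a time:

1. Let $A_j$ be the set of advertisers who still have an open account.
2. Apply Lemma 3 to auction $j$ and the set $A_j$.
3. Add $\varphi_{i,j}$ to the current account of each $i\in A_j$. Close that account if its balance has reached $(1-\eta)B$.

This process is deterministic. No balance exceeds $B$, because $\varphi_{i,j}\le2N\le\eta B$.

By (3), each auction adds at most $NC$ in total. The number of advertisers with all accounts closed therefore stays below
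$$
\frac{mNC}{N(1-\eta)B}=\frac{nC}{(1-\eta)G}\le\frac n2.
$$
By induction $|A_j|>NX$ throughout, so the lemma always applies.

Now let each advertiser select one of her $N$ accounts, uniformly and independently. Mark $i\in A_j$ in auction $j$ if her current account is the selected one. Within each auction, the marks have the distribution required by Lemma 3. Use the lemma's bids when its event $E$ holds, and zero bids otherwise.

Each advertiser pays at most the balance of her selected account, even under pay-your-bid. Her bids never exceed her value. The bids are thus always admissible.

**The welfare.** Call an advertiser *active* if she is marked in some auction. She uses at most one more account than she closes, so
$$
\Pr[i\text{ is active}]\le\frac1N\Big(1+\frac{\sum_j\varphi_{i,j}}{(1-\eta)B}\Big).
$$
An active advertiser contributes at most $B$ to welfare.

An inactive advertiser never reaches her selected account, so she is an unmarked member of every $A_j$. She contributes at most the weight she receives. Failures of $E$ add at most $G/N$ per auction in expectation. Combining these bounds with (3),
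$$
\mathbb E\,\mathrm{Wel}(x)\le\frac{nB}N+\frac{mG}N+\frac{mC}{1-\eta}.
$$
Some realization therefore has efficiency at most
$$
\frac2N+\frac{C}{(1-\eta)G}=(2+o(1))\,\beta\Lambda.\qquad∎
$$

## B Proof of Theorem 2: The Matching Boost

Scale weights and budgets so that $\mathrm{Wel}(O)=1$. Set
$$
\rho=2\beta\Lambda,\qquad\tau=\Lambda^{-3},\qquad\delta=\beta\Lambda^5,\qquad H=\lfloor\beta^{-2}\Lambda^{-12}\rfloor.
$$
We construct a boost that guarantees welfare $(1-o(1))\rho$. Implied constants depend only on $\kappa$ and $\alpha_0$. Since $\beta=e^{-\Lambda}$, every fixed power of $1/\Lambda$ is much larger than $\rho$.

A placement $e$ of advertiser $i$ is:

- *light* if $\hat v_e<\tau$;
- *bulky* if $\hat v_e\ge\tau$ and $g_e>\delta B_i$;
- *regular* otherwise.

The *volume* of a set of placements is the sum of their weights.

Theorem 1 with $\varepsilon=\frac12$ and $\theta=\alpha/(4\bar u\ln(1+r))$ respects the cap and gives
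$$
\mathrm{Wel}(x)\ge\frac{\alpha}{2\alpha+8\kappa\bar u\ln(1+r)}\sum_eg_eu_e.\tag{6}
$$
The first four cases below give much more than $\rho$. The fifth determines the constant.

**Case 1: $\mathrm{Wel}_q(O)\ge1/\Lambda$.** Use no boosts. In each layer, pair the intruders with the placements that are not kept. By Lemma 1(1), an intruder's charge is at least her partner's quality. The charge of a kept advertiser is at least her own quality. The total charge is thus at least $\mathrm{Wel}_q(O)$, and Lemma 1(2) gives $\mathrm{Wel}(x)\ge1/(\kappa\Lambda)$.

**Case 2: the light placements have $\sum_e g_e\hat v_e\ge1/\Lambda$.** Give them credit $\hat v_e$, and give all others credit zero. Then (6) with $\bar u=\tau$ and $r=K$ gives $\mathrm{Wel}(x)=\Omega(\beta\Lambda^2)$.

**Case 3: the bulky placements have volume at least $1/\Lambda$.** Here we exploit that their advertisers cannot afford much heavier slots. Put
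$$
a=\alpha/3,\qquad T=\lceil\log_2K\rceil,\qquad R=\Big\lceil\log_2\frac{4T}{a\delta}\Big\rceil=O(\Lambda).
$$

In each auction with bulky placements, let $g^*$ be their largest weight, and put $h_t=2^{-t-1}g^*$. A bulky placement has *level* $t\ge0$ if its weight lies in $(h_t,2h_t]$. The levels above $T$ have volume at most $g^*/2$. Among levels $0,\dots,T$, *select* the residue class modulo $R$ with the largest volume. Over all auctions, the selected volume is at least $1/(2R\Lambda)$.

Put $\psi_t=3a-at/T\ge2a$. Give the advertiser of a selected placement at level $t$ the boost
$$
z_{i,j}=\psi_t-\min\{q_{i,j},a\}\in[0,\alpha].
$$
All other boosts are zero. Her score is at least $\psi_t$.

Call the placement *served* if $x_{i,j}>h_t/2$. A served placement is kept on at least a quarter of its weight. By Lemma 1(4), $\mathrm{Wel}(x)$ is at least $\tau/4$ times the served volume.

Suppose that $\nu\ge1$ selected placements of level $t$ in auction $j$ are unserved. Every selected placement of level at most $t$ has weight above $h_t$. So at least $\nu$ members of $W_j(h_t)$ have no selected placement of level at most $t$ in this auction. Let $i$ be one of them.

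For $h\in(h_t/2,h_t]$, the cutoff is at least $\psi_t$. We claim that $\chi_{i,j}(h)\ge a$ on this interval. This is immediate if $i$ is unboosted or if $q_{i,j}\ge a$. Otherwise she is selected at a level $t'\ge t+R$, and $q_{i,j}+z_{i,j}=\psi_{t'}\le\psi_t-a/T$. She then pays at least $ah_t/(2T)$. But her placement is bulky, so
$$
B_i<\frac{2h_t2^{-R}}{\delta}\le\frac{ah_t}{2T}.
$$
This contradicts admissibility and proves the claim.

The intervals $(h_t/2,h_t]$ are disjoint. Each has length at least a quarter of the weight of any placement at level $t$. By Lemma 1(2), $\kappa\,\mathrm{Wel}(x)$ is therefore at least $a/4$ times the unserved volume. One of the two volumes is at least $1/(4R\Lambda)$, so $\mathrm{Wel}(x)=\Omega(\Lambda^{-5})$.

**The remaining instances.** Assume that Cases 1–3 do not apply. Since $\hat v_e\le1$, the regular placements have volume
$$
V\ge1-3/\Lambda.
$$
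In each auction, number the regular placements $1,2,\dots$ in slot order, with weights $g_1\ge g_2\ge\cdots$.

**Case 4: the first $\lceil4/\delta\rceil$ regular placements of each auction have total volume at least $V/\Lambda$.** Give them credit $\hat v_e\ge\tau$, and give all others credit zero. Then (6) with $\bar u=1$ and $r=\lceil4/\delta\rceil$ gives $\mathrm{Wel}(x)=\Omega(\Lambda^{-5})$.

**Case 5: none of the above.** We boost a sparse subset of the regular placements.

*Choosing the subset.* Sample each regular placement independently with probability $\delta$. Discard a sampled placement $k$ of advertiser $i$ if either condition holds:

- it is *steep*, meaning that $g_{\lceil k/H\rceil}>H\Lambda g_k$;
- the sampled volume of advertiser $i$, over all auctions, exceeds $2\Lambda\delta B_i/\tau$.

The other sampled placements are *chosen*.

In each auction $\sum_kg_{\lceil k/H\rceil}\le H\sum_kg_k$, so the steep placements have volume at most $V/\Lambda$.

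The regular placements of advertiser $i$ have volume at most $B_i/\tau$, and each has weight at most $\delta B_i$. Given that one of them is sampled, her expected sampled volume is at most $2\delta B_i/\tau$. By Markov's inequality, the second condition then holds with probability at most $1/\Lambda$. The expected discarded volume is thus at most $2\delta V/\Lambda$.

For a layer $(j,h)$, let $l=l_j(h)$ be the number of regular placements of weight at least $h$ in auction $j$. Give the layers *mass* $l_j(h)\,dh$. Their total mass is $V$. Call a layer *thin* if fewer than $\delta l/4$ of its $l$ regular placements are chosen. In a thin layer, one of two things happens:

- Fewer than $\delta l/2$ are sampled. By Chebyshev's inequality this has probability at most $4/(\delta l)$. Such layers have expected mass at most $\sum_j\int\min\{l_j(h),4/\delta\}\,dh$. This is at most $V/\Lambda$, because Case 4 does not apply.
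- More than $\delta l/4$ are discarded. Such layers have mass at most $4/\delta$ times the discarded volume, hence at most $8V/\Lambda$ in expectation.

Fix an outcome of the sampling in which the thin layers have mass at most $9V/\Lambda$.

*The boost.* Let $\beta'=\alpha/\ln(H^\kappa K)$. The advertiser of a chosen placement $k$ receives
$$
z=\beta'\ln(H^\kappa K/k)\le\alpha.
$$
All other boosts are zero. Put $\pi_0=\beta'\ln H$. Since $\ln H=(2-o(1))\Lambda=o(\ln K)$, we have $\pi_0=(1-o(1))\rho$. Every chosen placement has boost at least $\kappa\pi_0$.

Fix admissible bids. If $\mathrm{Wel}(x)>\rho V$ we are done, so assume $\mathrm{Wel}(x)\le\rho V$.

*Most layers are breached.* Call a layer *breached* if one of its chosen placements $k\le l$ is not kept. Use the credits $\hat v_e$. A layer that is neither thin nor breached has kept credit at least $\tau\delta l/4=\rho\Lambda l/8$. By Lemma 1(4), such layers have mass at most $8V/\Lambda$. The breached layers therefore have mass at least $(1-17/\Lambda)V$.

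A breached layer has at least $l$ winners, and its cutoff satisfies
$$
s_j^*(h)\ge\beta'\ln(H^\kappa K/l)\ge\kappa\pi_0.\tag{7}
$$
Call one of its winners *near* if she has a chosen placement $k\le Hl$ in that auction. Call her *far* otherwise.

*Near winners are rare.* Let $Y_i$ be the total length of the heights, over all auctions, at which $i$ is a near winner. If she is near at height $h$ through placement $k$, then $l\ge\lceil k/H\rceil$. Since $k$ is not steep, $h\le g_{\lceil k/H\rceil}\le H\Lambda g_k$. The second discarding rule gives
$$
Y_i\le H\Lambda\cdot\frac{2\Lambda\delta B_i}{\tau}\le\frac{2B_i}{\beta\Lambda^2}.
$$
Her value is at least $\tau$ in these auctions, so also
$$
Y_i\le \frac{V_i(x)}{\tau}\le\frac{2V_i(x)}{\beta\Lambda^2}.
$$
Taking the smaller bound for each advertiser and summing,
$$
\sum_iY_i\le\frac{2\,\mathrm{Wel}(x)}{\beta\Lambda^2}\le\frac{4V}\Lambda.
$$
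The number of far winners, integrated over the breached layers, is thus at least $(1-21/\Lambda)V$.

*Far winners contribute $\pi_0$ each.* If a far winner has a chosen placement $k>Hl$, then (7) gives her a charge of at least $\beta'\ln(k/l)\ge\pi_0$. Her value is at least $\tau\ge\pi_0$.

Otherwise she is unboosted. Her charge is then at least the cutoff, and
$$
\kappa(v_{i,j}+q_{i,j})\ge s_{i,j}\ge s_j^*(h)\ge\kappa\pi_0.
$$

In both cases $\min\{\chi_{i,j}(h),v_{i,j}+q_{i,j}\}\ge\pi_0$. Lemma 1(3) now gives
$$
\mathrm{Wel}(x)\ge\pi_0\,(1-21/\Lambda)\,V=(2-o(1))\,\beta\Lambda.
$$
Together with Appendix A, this proves Theorem 2. ∎
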